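# A Short Analysis of Active Search with Region Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

A searcher must locate $k$ signals of strength $\mu$ among $n$ positions on a line, using noisy aggregate measurements of intervals. Ma, Garnett, and Schneider (2017) proved that always measuring the most informative interval reaches small Bayes risk after $\tilde O(n/\mu^2+k^2)$ measurements in expectation. We give a short, self-contained proof of their theorem, with its constants and logarithmic factors, for an arbitrary prior. The proof bounds information gain by comparing two independent posterior samples, and bounds the stopping time with a single potential function. For the uniform prior, a brief additional argument improves the rate to $\tilde O(n/\mu^2+k)$.

## 1 Introduction

*Region sensing* models a searcher, such as an aerial robot looking for radiation sources, whose sensor returns one noisy number for a whole contiguous region. A large region covers more ground but dilutes the signal. The *Region Sensing Index* (RSI) of Ma, Garnett, and Schneider (2017) makes this tradeoff greedily, by measuring the region of largest information gain (IG). Their main theorem bounds the expected number of measurements that RSI takes in one dimension.

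Their proof has two long parts. The first bounds the IG of a region that may contain several signals. It thresholds the observation, applies Pinsker's inequality and a numerical Gaussian estimate, proves that IG is concave, and checks the vertices of a polytope of distributions. The second obtains the logarithmic dependence on the target risk. It solves a constrained maximum-entropy problem and applies a stopping-time lemma in each of a sequence of dyadic phases.

We replace both parts. The number of signals in a region is an integer, so if its posterior mean is far from every integer, two posterior samples must disagree about it on average. This disagreement bounds the IG directly. Next, the posterior entropy plus a suitable constant shrinks by a fixed factor in expectation at every step before termination, so no phases are needed.

### 1.1 Related Work

The closest work is Ma, Garnett, and Schneider (2017), which contains the only earlier proof of the theorem that we know of. The plan of comparing both IG and entropy with the Bayes risk is theirs. So is the construction of the interval in our Lemma 4 (their Lemma B.5), which we prove again below.

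Our other tools are also established ones. Bounding mutual information by pairwise Hellinger affinities is classical; see Haussler and Opper (1997) and, for Gaussian mixtures, Kolchinsky and Tracey (2017). Lemma 5 is a Fano-type inequality, obtained by the usual comparison with a reference distribution (Cover and Thomas 2006). The logarithmic potential comes from drift analysis (He and Yao 2004; Doerr, Johannsen, and Winzen 2012). We derive the version we need in each case.

Braun, Pokutta, and Xie (2015) and Chen et al. (2015) studied greedy information maximization in other measurement models. Chiu and Javidi (2020) analyzed posterior matching with interval queries for one target. Ghods, Banerjee, and Schneider (2021) developed multi-agent algorithms for region sensing.

## 2 Problem Formulation

Let $1\le k<n$ and $\mu>0$. The unknown support $S$ is a $k$-element subset of $[n]=\{1,\dots,n\}$, drawn from a prior $\pi_0$. Measuring a nonempty interval $A\subseteq[n]$ with a unit-norm sensing vector returns

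$$y=\lambda\gamma+\xi,\qquad \lambda=\frac{\mu}{\sqrt{|A|}},\qquad \gamma=|S\cap A|,$$

where $\xi\sim\mathcal N(0,1)$ is fresh independent noise. Logarithms are natural unless a base is shown.

For a distribution of $S$, write $H$ for its entropy, $p_j=\Pr(j\in S)$ for its marginals, and $\theta_A=\mathbb E\gamma=\sum_{j\in A}p_j$ for the *mass* of $A$. The Bayes estimator $\hat S$ consists of $k$ positions with the largest marginals. The Bayes risk is

$$\bar\epsilon=\frac1k\,\mathbb E|S\Delta\hat S|=\frac2k\sum_{j\notin\hat S}p_j=\frac2k\sum_{j\in\hat S}(1-p_j). \tag{1}$$

Ma, Garnett, and Schneider define the risk by the same symmetric difference, but compute with the expected fraction of wrong positions in $\hat S$, which is $\bar\epsilon/2$. We use the larger quantity (1), so our bounds hold under either convention. That fraction never exceeds $1$, so the tolerances of interest are $0<\epsilon\le1$.

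## 3 The RSI Algorithm

**Inference.** Given the data $D_t$ from the first $t$ measurements, RSI computes the exact posterior $\pi_t$. Let $H_t$ and $\bar\epsilon_t$ be its entropy and risk.

**Design.** The IG of an interval, $I(A)$, is the mutual information between $S$ and a measurement of $A$ under the current posterior. RSI measures an interval attaining $I_t=\max_A I(A)$, with ties broken arbitrarily. By the definition of mutual information,

$$\mathbb E[H_{t+1}\mid D_t]=H_t-I_t. \tag{2}$$

**Stopping.** We regard the process as defined for all $t$. The number of measurements needed is $T_\epsilon=\min\{t\ge0:\bar\epsilon_t\le\epsilon\}$.

## 4 Theoretical Analysis in 1D

### 4.1 Baseline Results

For the uniform prior, with $n\ge2k$ a multiple of $k$, Theorem 3 of Ma, Garnett, and Schneider (2017) states that

$$\mathbb ET_\epsilon\le50\Big(\frac n{\mu^2}+\frac{k^2}9\Big)\log_2\Big(\frac2\epsilon\Big)\log\Big(\frac n\epsilon\Big). \tag{3}$$

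For comparison, every method needs $\Omega(n/\mu^2)$ measurements under a closely related prior (Arias-Castro, Candès, and Davenport 2013). The fixed-budget CASS algorithm uses $\tilde O(n/\mu^2+k)$ (Malloy and Nowak 2014). Our proofs use none of these results.

### 4.2 Main Result

**Theorem 1** (Sample complexity of RSI). *For every prior on the $k$-element subsets of $[n]$ and every $0<\epsilon\le1$,*

$$\mathbb ET_\epsilon\le8\Big(\frac{8n}{\mu^2}+k^2\Big)\log\Big(1+\frac1\epsilon\Big)\log\Big(\frac n\epsilon\Big).$$

This implies (3), because $8(8n/\mu^2+k^2)\le72(n/\mu^2+k^2/9)$, $\log(1+1/\epsilon)\le\log2\cdot\log_2(2/\epsilon)$, and $72\log2<50$.

The proof also yields the following improvement, which is not needed for Theorem 1 and is proved in Appendix B.

**Theorem 2** (Near-linear dependence on sparsity). *Let the prior be uniform, let $0<\epsilon\le1$, and let $K$ be the least positive integer with $K!\ge16k^3/\epsilon$, so that $K=O(\log(2k/\epsilon))$. Then*

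$$\mathbb ET_\epsilon\le24\Big(\frac{8n}{\mu^2}+kK\Big)\log\Big(1+\frac1\epsilon\Big)\log\Big(\frac n\epsilon\Big)=\tilde O\Big(\frac n{\mu^2}+k\Big).$$

### 4.3 Proof Outline

Put

$$C=4\Big(\frac{8n}{\mu^2}+k^2\Big),\qquad L=\log\frac n\epsilon .$$

Theorem 1 rests on three statements about an arbitrary distribution of $S$.

**Proposition 3** (Fractional mass is informative). *Every interval $A$ satisfies*

$$I(A)\ge\frac{\operatorname{dist}(\theta_A,\mathbb Z)}{8|A|/\mu^2+k}.$$

**Lemma 4** (An informative interval exists). *If $\bar\epsilon>0$, some interval $A$ has $|A|\le n/k$ and $\bar\epsilon/4\le\theta_A\le1-\bar\epsilon/4$. Consequently $\max_AI(A)\ge k\bar\epsilon/C$.*

**Lemma 5** (Risk bounds entropy). *If $0<\epsilon\le1$ and $\bar\epsilon\ge\epsilon$, then $H\le k\bar\epsilon L$.*

Together they show that, until RSI stops, each measurement removes in expectation at least a $1/(2CL)$ fraction of $H_t+k\epsilon L$. This quantity can fall by at most a factor of $1+1/\epsilon$ in total. Appendix A contains the complete proof.

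## 5 Discussions

The geometry of the line enters the proof of Theorem 1 only through Lemma 4. An analogue of that lemma for another family of regions would therefore give a bound for RSI on that family. The $k^2$ term arises because an arbitrary prior may put all $k$ signals in one short interval. The uniform prior rarely does anything close to this, which explains Theorem 2. Like the original theorem, both results concern exact RSI and average over the prior.

## References

Arias-Castro, E.; Candès, E. J.; and Davenport, M. A. 2013. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory* 59(1).

Braun, G.; Pokutta, S.; and Xie, Y. 2015. Info-greedy sequential adaptive compressed sensing. *IEEE Journal of Selected Topics in Signal Processing* 9(4). arXiv:1407.0731.

Chen, Y.; Hassani, S. H.; Karbasi, A.; and Krause, A. 2015. Sequential information maximization: When is greedy near-optimal? In *COLT*, 338–363.

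Chiu, S.-E., and Javidi, T. 2020. Low complexity sequential search with size-dependent measurement noise. arXiv:2005.07814.

Cover, T. M., and Thomas, J. A. 2006. *Elements of Information Theory*. Wiley, 2nd edition.

Doerr, B.; Johannsen, D.; and Winzen, C. 2012. Multiplicative drift analysis. *Algorithmica* 64(4). arXiv:1101.0776.

Ghods, R.; Banerjee, A.; and Schneider, J. 2021. Decentralized multi-agent active search for sparse signals. In *UAI*.

Haussler, D., and Opper, M. 1997. Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics* 25(6).

He, J., and Yao, X. 2004. A study of drift analysis for estimating computation time of evolutionary algorithms. *Natural Computing* 3(1).

Kolchinsky, A., and Tracey, B. D. 2017. Estimating mixture entropy with pairwise distances. *Entropy* 19(7):361. arXiv:1706.02419.

Ma, Y.; Garnett, R.; and Schneider, J. 2017. Active search for sparse signals with region sensing. In *AAAI*. arXiv:1612.00583.

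Malloy, M. L., and Nowak, R. D. 2014. Near-optimal adaptive compressed sensing. *IEEE Transactions on Information Theory* 60(7).

## Appendix A: Theoretical Properties for Any Prior

### A.1 A Lower Bound on Information Gain

*Proof of Proposition 3.* Let $f_c$ be the density of $\mathcal N(c\lambda,1)$, and let $f=\mathbb Ef_\gamma$ be the density of $y$. Let $\gamma'$ be an independent copy of $\gamma$, and put $G=|\gamma-\gamma'|$ and $s=8|A|/\mu^2$. Then

$$I(A)=\mathbb E\,\mathrm{KL}(f_\gamma\|f)\ \ge\ \int\mathbb E\big(\sqrt{f_\gamma}-\sqrt f\big)^2\ \ge\ \int\Big(f-\mathbb E\sqrt{f_\gamma f_{\gamma'}}\Big)=\mathbb E\big[1-e^{-G^2/s}\big].$$

The first inequality is $-\log u\ge1-u$ at $u=\sqrt{f/f_\gamma}$, integrated against $2f_\gamma$. The second holds at each $y$, because the mean squared distance of $\sqrt{f_\gamma(y)}$ from a constant is at least its variance. The last equality is the Gaussian integral $\int\sqrt{f_af_b}=e^{-\lambda^2(a-b)^2/8}$.

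Since $G$ is an integer, $G^2\ge G$. Using $e^{-u}\le1/(1+u)$ for $u\ge0$, we get

$$I(A)\ge\mathbb E\,\frac G{s+G}. \tag{4}$$

Finally, $G\le k$, and Jensen's inequality over $\gamma'$ gives

$$\mathbb EG\ge\mathbb E|\gamma-\theta_A|\ge\operatorname{dist}(\theta_A,\mathbb Z). \tag{5}$$

Substituting both into (4) proves the claim. □

### A.2 An Informative Interval in Each Iteration

*Proof of Lemma 4.* Divide the $n-k$ positions outside $\hat S$, from left to right, into at most $k$ groups of size at most $\lfloor n/k\rfloor$. Cutting the groups at the $k$ points of $\hat S$ leaves at most $2k$ intervals. Their total mass is $k\bar\epsilon/2$ by (1), so one of them has mass at least $\bar\epsilon/4$. Let $A$ be its shortest initial segment with mass at least $\bar\epsilon/4$.

Every marginal outside $\hat S$ is at most the average marginal in $\hat S$, which is $1-\bar\epsilon/2$ by (1). Minimality of $A$ therefore gives $\theta_A\le\bar\epsilon/4+(1-\bar\epsilon/2)=1-\bar\epsilon/4$. By Proposition 3,

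$$I(A)\ge\frac{\bar\epsilon/4}{8n/(k\mu^2)+k}=\frac{k\bar\epsilon}C. \qquad\square$$

### A.3 The Proof of Theorem 1

*Proof of Lemma 5.* Give each $k$-element set $U$ the weight $w(U)=(2\epsilon/n)^{|U\Delta\hat S|}$. Since $n-k\le n-1\le n^2/4$, the total weight is

$$Z=\sum_{i=0}^k\binom ki\binom{n-k}i\Big(\frac{2\epsilon}n\Big)^{2i}\le(1+\epsilon^2)^k\le2^{k\epsilon}\le2^{k\bar\epsilon}.$$

Here $1+\epsilon^2\le2^\epsilon$ because $2^x-1-x^2$ is concave on $[0,1]$ and vanishes at both ends. Nonnegativity of the KL divergence from the distribution of $S$ to $w/Z$ gives

$$H\le\mathbb E\log\frac Z{w(S)}\le k\bar\epsilon\log2+k\bar\epsilon\log\frac n{2\epsilon}=k\bar\epsilon L. \qquad\square$$

*Proof of Theorem 1.* Let $X_t=H_t+k\epsilon L$. Since $0\le H_t\le k\log n\le kL$, we always have

$$\epsilon kL\le X_t\le(1+\epsilon)kL.$$

On the event $\{t<T_\epsilon\}$ we have $\bar\epsilon_t>\epsilon$, so Lemmas 5 and 4 give $X_t\le2k\bar\epsilon_tL\le2CL\,I_t$. By $\log u\le u-1$ and (2), on this event

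$$\mathbb E\Big[\log\frac{X_{t+1}}{X_t}\;\Big|\;D_t\Big]\le-\frac{I_t}{X_t}\le-\frac1{2CL}.$$

The event is determined by $D_t$. Multiplying by its indicator, taking expectations, and summing over $0\le t<N$ yields

$$\frac{\mathbb E\min\{T_\epsilon,N\}}{2CL}\le\mathbb E\log\frac{X_0}{X_{\min\{T_\epsilon,N\}}}\le\log\Big(1+\frac1\epsilon\Big).$$

Letting $N\to\infty$ proves the theorem. □

## Appendix B: An Improvement for the Uniform Prior

*Proof of Theorem 2.* Call a support *crowded* if some interval of length at most $n/k$ contains more than $K$ of its points. Let $q_t$ be the posterior probability that $S$ is crowded. At most $n(n/k)^K/K!$ sets of $K+1$ positions fit in such an interval, and each lies in $S$ with prior probability at most $(k/n)^{K+1}$. Hence $q_0\le k/K!\le\epsilon/(16k^2)$.

Let $\sigma$ be the first time that $q_t>\epsilon/(16k)$. Since $q_t$ is a nonnegative martingale, the maximal inequality $\Pr(\sup_tq_t>a)\le q_0/a$ gives $\Pr(\sigma<\infty)\le1/k$.

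For $t<\min\{T_\epsilon,\sigma\}$, take the interval $A$ from Lemma 4. The event $G>K$ requires one of two posterior samples to be crowded, so $\mathbb E[G\,\mathbf 1_{G>K}]\le2kq_t\le\bar\epsilon_t/8$ under $\pi_t$. By (4) and (5),

$$I_t\ge\frac{\mathbb E[G\,\mathbf 1_{G\le K}]}{s+K}\ge\frac{\bar\epsilon_t/8}{8n/(k\mu^2)+K}=\frac{k\bar\epsilon_t}{C'},\qquad C'=8\Big(\frac{8n}{\mu^2}+kK\Big).$$

The proof of Theorem 1, stopped at $\min\{T_\epsilon,\sigma\}$ and with $C'$ in place of $C$, now gives $\mathbb E\min\{T_\epsilon,\sigma\}\le2C'L\log(1+1/\epsilon)$.

If $\sigma<T_\epsilon$, then conditionally on $D_\sigma$ the remaining search is a run of RSI with prior $\pi_\sigma$. By Theorem 1, its expected length is at most $2CL\log(1+1/\epsilon)$. Since $C/k\le C'/2$,

$$\mathbb ET_\epsilon\le2\Big(C'+\frac Ck\Big)L\log\Big(1+\frac1\epsilon\Big)\le3C'L\log\Big(1+\frac1\epsilon\Big). \qquad\square$$
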